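\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Identification of the Hyperedge Size of a Random Hypergraph\\ from Noisy Graph Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a $d$-uniform random hypergraph on $n$ vertices with average degree $n^{\delta+o(1)}$ and replace its hyperedges by cliques. Retain each resulting edge with probability $p$, and insert every other edge with probability $q=n^{-1+\beta+o(1)}$. Gong, Li and Xu found the detection and reconstruction thresholds of this model when $d$ is known. We ask whether the graph reveals $d$. For $p=\Omega(1)$, with all parameters unknown, we determine the sharp threshold for every constant $d$. It lies strictly between the reconstruction and detection thresholds and is attained in polynomial time. We also compare any two noisy projections, uniform or not, that have bounded hyperedge sizes and a common $p\le1-\Omega(1)$. Their total variation distance tends to $0$ (respectively $1$) if and only if an explicit finite sum tends to $0$ (respectively $\infty$). For constant $p$, this shows that the graph reveals the first few moments of the hyperedge sizes and the frequencies of the largest sizes, and no other feature of the size profile.
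\end{abstract}

\section{Introduction}

Many networks record pairwise contacts that are produced by groups, such as teams, households or sets of coauthors. The groups form a hypergraph, of which we see only an incomplete and contaminated graph projection. Practical reconstruction methods \cite{YPP21,ZZK26} must infer from this graph both where the groups are and how large they are.

The theory has concentrated on the first task. For uniform random hypergraphs, the reconstruction thresholds were obtained in \cite{BGP24,BGPY25} without noise. Gong, Li and Xu \cite{GLX25} obtained them with noise, together with the threshold for detection against the background noise. Morgan and Guo \cite{MG26} gave a sufficient condition for reconstruction when several sizes coexist. All these results treat the sizes as given. This paper concerns the second task: when can a noisy projection of groups of one size be passed off as a noisy projection of groups of another size?

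The closest work on parameter estimation gives sufficient conditions. Karjalainen, van Leeuwaarden and Leskel\"a \cite{KLL18} fit thinned random intersection graphs of bounded average degree by counting edges, wedges and triangles. Chandrasekhar and Jackson \cite{CJ25} prove identifiability and consistency results for unions of random subgraphs. A matching lower bound requires a comparison of two planted models, whose likelihood ratio is a ratio of two mixtures. Sharp comparisons are available when both graphs have independent edges \cite{Jan10}, and for random intersection graphs against Erd\H{o}s--R\'enyi graphs \cite{BBN20}. For two dependent models, \cite[Theorem~1.3]{BGP23} gives a range in which a dense random intersection graph is close to a random graph with added triangles, and \cite{RSWY23,SGSW26} give thresholds for low-degree tests between planted community models.

In this work we find the threshold for identifying the hyperedge size, with a lower bound that holds against all tests. We also give a necessary and sufficient condition for two noisy projections with the same retention probability to be distinguishable. This condition allows arbitrary mixtures of sizes and vanishing retention probability, and it loses no logarithmic factors.

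\section{Model definition and main results}

We identify a graph $T$ with its edge set. We write $|T|$ for its number of edges, $V(T)$ for its set of non-isolated vertices, and $v(T)=|V(T)|$. The wedge $\wedge$ is the path with two edges, and $(k)_v=k(k-1)\cdots(k-v+1)$. Throughout, $D\ge4$ is a fixed upper bound on hyperedge sizes, $n\ge2D$, and $C,c$ denote positive constants independent of $n$.

\begin{defn}\label{def-model}
Let $w=(w_2,\ldots,w_D)\in[0,\infty)^{D-1}$ and $p\in(0,1]$, both of which may depend on $n$. Each $\Psi\subset[n]$ with $2\le|\Psi|\le D$ belongs to $\cH$ independently with probability $1-e^{-w_{|\Psi|}}$. The projection $\cP(\cH)$ consists of the pairs that lie in some member of $\cH$. We observe
\[
A=\cP(\cH)\cap M,
\]
where the mask $M\sim G(n,p)$ is independent of $\cH$. The law of $A$ is denoted by $\Pb_{w,p}$.
\end{defn}

As in \cite{MG26}, hyperedges of size two represent the background noise. If only $w_2$ and $w_d$ are nonzero, this is exactly the model of \cite{GLX25}, with hyperedge probability $s=1-e^{-w_d}$ and noise level $q=p(1-e^{-w_2})$. A sequence of such models has \emph{type} $(d,\delta,\beta)$ if
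\[
s=n^{-(d-1)+\delta+o(1)},\qquad q=n^{-1+\beta+o(1)},\qquad p=\Omega(1).
\]
Here $3\le d\le D$, $0\le\delta<1$ and $\beta<1$, and $\beta=-\infty$ stands for $q=0$. Define
\[
\beta^*(3,\delta)=\frac{2+\delta}{3},\qquad
\beta^*(d,\delta)=\max\Big\{\frac{2+\delta}{3},\ 1-\frac{2(d-2-2\delta)}{d(d-1)}\Big\}\quad(d\ge4).
\]

\begin{thm}\label{thm-main}
\begin{enumerate}
\item[(1)] (Identification) There is a polynomial-time estimator, using only $A$ and $D$, that returns $d$ with probability $1-o(1)$ for every sequence of type $(d,\delta,\beta)$ with $\beta<\beta^*(d,\delta)$. If $\beta>\beta^*(d,\delta)$, then every sequence of type $(d,\delta,\beta)$ is at total variation distance $o(1)$ from a sequence of type $(d',\delta,\beta)$ with $d'\ne d$.
\item[(2)] (Comparison) Let $p\le1-\Omega(1)$, let $w,w'$ be any sequences satisfying \eqref{eq-standing}, and let $\Delta$ be the sum in \eqref{eq-Delta}. Then $\TV(\Pb_{w,p},\Pb_{w',p})\to0$ if and only if $\Delta\to0$, and $\TV(\Pb_{w,p},\Pb_{w',p})\to1$ if and only if $\Delta\to\infty$.
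\end{enumerate}
\end{thm}

For $p=\Omega(1)$, \cite{GLX25} shows that detection against $G(n,q)$ is possible for all $\beta<1$, while partial reconstruction fails for $\beta>\frac{d-2}{d}+\frac{2\delta}{d(d-1)}$. Since
\[
\frac{d-2}{d}+\frac{2\delta}{d(d-1)}<\beta^*(d,\delta)<1,
\]
identification has a threshold of its own inside their detection-reconstruction gap. Below $(2+\delta)/3$ every size can be identified. Above it, an initial segment of sizes $3,4,\ldots,d_0$ become mutually confusable, while larger sizes remain identifiable. We do not decide the critical case $\beta=\beta^*$, and for $p=o(1)$ we only compare models with the same $p$.

\subsection{The distance between two noisy projections}

Fix $p$ and write $\Pb=\Pb_{w,p}$ and $\Pb'=\Pb_{w',p}$. Primes always refer to $w'$. The total intensity of the hyperedges containing a given $v$-set is
\[
\lambda_v=\sum_{k=v}^D\binom{n-v}{k-v}w_k .
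\]
We assume throughout that the projections are not saturated, in the sense that
\begin{equation}\label{eq-standing}
\lambda_2\le1\quad\text{and}\quad\lambda_2'\le1 .
\end{equation}
Comparing binomial coefficients gives
\begin{equation}\label{eq-decay}
\lambda_{v+1}\le(D/n)\lambda_v .
\end{equation}
For a graph $T$ with $v(T)\le D$, set
\[
\pi_T=\max\prod_{i}\lambda_{v(T_i)},\qquad\pi_\emptyset=1,
\]
where the maximum is over partitions of the edges of $T$ into nonempty blocks $T_i$. This is the order of the probability that $T\subset\cP(\cH)$; such formulas appear in \cite{KSS99,KLL18,MG26}. Shrinking or discarding a block cannot decrease the product, so
\begin{equation}\label{eq-super}
\pi_T\ge\prod_i\pi_{T_i}\ge\prod_i\lambda_{v(T_i)}\qquad\text{whenever }T\subset\bigcup_iT_i .
\end{equation}
Let $\epsilon_v=\lambda_v-\lambda'_v$ and $\bar\lambda_v=\max\{\lambda_v,\lambda'_v\}$, and define $\bar\pi_T$ from $\bar\lambda$ in the same way. Then \eqref{eq-decay} and \eqref{eq-super} also hold for $\bar\lambda$ and $\bar\pi$. With $0/0=0$, put
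\begin{equation}\label{eq-Delta}
\Delta_F=\frac{n^{v(F)}\,p^{|F|}\,\epsilon_{v(F)}^2}{\bar\pi_F},\qquad\Delta=\sum_F\Delta_F ,
\end{equation}
where $F$ runs over the isomorphism classes of nonempty graphs with $v(F)\le D$. The next two propositions give Item~(2) of Theorem~\ref{thm-main}.

\begin{proposition}\label{prop-test}
Let $p\in(0,1]$. If $\Delta\to\infty$, then a test computable in time $O(n^D)$ distinguishes $\Pb$ from $\Pb'$ with error $o(1)$. If $\Delta=\Omega(1)$, then $\TV(\Pb,\Pb')=\Omega(1)$.
\end{proposition}

\begin{proposition}\label{prop-TV}
\begin{enumerate}
\item[(1)] If $p\le1-\eta$ with $\eta>0$, then $\TV(\Pb,\Pb')\le C\sqrt\Delta$, where $C=C(D,\eta)$.
\item[(2)] If $p\in(0,1]$ and $w_*=\min\{w_2,w'_2\}>0$, then
\[
\TV(\Pb,\Pb')^2\le\sum_Fn^{v(F)}\epsilon_{v(F)}^2\,(p/w_*)^{|F|}.
\]
\end{enumerate}
\end{proposition}

The proofs are in Sections~\ref{sec-test} and~\ref{sec-TV}. For Proposition~\ref{prop-TV} we never form a likelihood ratio. We move from $w'$ to $w$ along a segment and differentiate the acceptance probability of an arbitrary test. The derivative is a combination of iterated differences of bounded order, and the Poisson chaos expansion \cite{LP11} controls these by the variance of the test. Orthogonal expansion in latent variables was used in \cite{SW25,SGSW26} to bound low-degree polynomials. Here the bounded order comes from the derivative, so the test is unrestricted.

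\subsection{The identification threshold}

We prove the positive part of Item~(1) in a stronger form, in which the estimator may abstain but must never be misled.

\begin{defn}
An estimator $\widehat d(A)\in\mathbb Z\cup\{?\}$ is \emph{valid} if $\Pb(\widehat d\in\{d,?\})=1-o(1)$ for every type $(d,\delta,\beta)$ and every sequence of that type.
\end{defn}

We use signed subgraph counts, in the spirit of \cite{BDER16}. Let $A_e=\mathbf 1\{e\in A\}$ and $\widehat\rho=|A|/\binom n2$, and set
\[
Y_F=\sum_{\phi}\prod_{e\in\phi(F)}(A_e-\widehat\rho),\qquad
\widehat\zeta_F=\big(n^{v(F)}\widehat\rho^{\,|F|}\big)^{1/2},
\]
where $\phi$ runs over the injections $V(F)\to[n]$. We abbreviate the subscript $K_k$ to $k$ and put $\ell=\log n$. The estimator $\widehat d$ returns ``?'' if $A$ is empty, and otherwise proceeds as follows.
\begin{itemize}
\item[] \emph{Step 1.} If $Y_3\ge\ell(\widehat\zeta_\wedge+\widehat\zeta_4)$, return the integer nearest to $3+Y_4Y_\wedge^3/Y_3^4$.
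\item[] \emph{Step 2.} Otherwise return the least $k\in\{3,\ldots,D\}$ with $Y_k\ge\ell(\widehat\zeta_k+\widehat\zeta_{k+1}+|Y_{k+1}|)$, or ``?'' if there is none.
\end{itemize}
The running time is $O(n^{D+1})$.

\begin{proposition}\label{prop-est}
The estimator $\widehat d$ is valid. If $\beta<\beta^*(d,\delta)$, then $\Pb(\widehat d=d)=1-o(1)$.
\end{proposition}

Thus a model below its threshold is separated from every model of any type with a different size, whatever the values of $s,p,q$ in that model. The converse holds even when $p$ is known.

\begin{proposition}\label{prop-imp}
Suppose $\beta>\max\{\beta^*(d,\delta),\beta^*(d',\delta)\}$. For every sequence $\Pb$ of type $(d,\delta,\beta)$ there is a sequence $\Pb'$ of type $(d',\delta,\beta)$, with the same $p$, such that $\TV(\Pb,\Pb')\le n^{-\Omega(1)}$.
\end{proposition}

If $\beta>\beta^*(d,\delta)$, this applies with any $d'\in\{3,4\}\setminus\{d\}$. Every valid estimator then abstains with probability $1-o(1)$. Propositions~\ref{prop-est} and~\ref{prop-imp} are proved in Sections~\ref{sec-est} and~\ref{sec-imp}.

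When the edge density is $n^{-1+\kappa+o(1)}$, the exponents behind the threshold are
\begin{equation}\label{eq-sigma}
\sigma_v=2+2\delta-v+(1-\kappa)\tbinom v2 .
\end{equation}
They also determine what can be learned about a mixture of sizes.

\begin{cor}\label{cor-profile}
Fix $p\in(0,1)$, $0\le\delta\le\kappa<1$ and nonnegative profiles $(c_k)_{k=3}^D$ and $(c'_k)_{k=3}^D$. Let $m=n^{1+\delta+o(1)}$, and let $w_k=c_km/\binom nk$ and $w'_k=c'_km/\binom nk$ for $k\ge3$. Suppose that $\lambda_2=\lambda'_2=n^{-1+\kappa+o(1)}$, and let
\[
I=\Big\{3\le v\le D:\ \sum_kc_k(k)_v\ne\sum_kc'_k(k)_v\Big\}.
\]
Then $\TV(\Pb,\Pb')\to1$ if $\sigma_v>0$ for some $v\in I$, and $\TV(\Pb,\Pb')\to0$ if $\sigma_v<0$ for all $v\in I$.
\end{cor}

Since $\sigma_v$ is convex in $v$, the orders with $\sigma_v<0$ form an interval. Suppose that no $\sigma_v$ vanishes. Then the graph determines exactly the factorial moments of order below this interval and the individual $c_k$ above it. For example, when $\delta=0.6$ and $\kappa=0.85$, the interval is $5\le v\le10$. A $6$-uniform hypergraph is then recognizable among uniform ones, yet the profile $c_6=1$ cannot be told apart from the mixture $c'_5=1$, $c'_7=2/7$. Both of these models are far from the Erd\H{o}s--R\'enyi graph of the same density, because $\sigma_3>0$.

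\section{Proof of Proposition~\ref{prop-test}}\label{sec-test}

For a graph $S$ on $[n]$, let $\cN(S)$ be the family of potential hyperedges that contain an edge of $S$. Define
\[
z_S=\exp\Big(-\sum_{\Psi\in\cN(S)}w_{|\Psi|}\Big),\qquad
\xi_S=\prod_{e\in S}\Big(1-\frac{A_e}p\Big),\qquad
W_T=\sum_{S\subset T}(-1)^{|S|}\frac{\xi_S}{z_S}.
\]
We have $\Eb[\xi_S\mid\cH]=\mathbf 1\{S\cap\cP(\cH)=\emptyset\}$, so $\Eb\xi_S=z_S$. Hence $W_\emptyset=1$ and $\Eb W_T=0$ for $T\neq\emptyset$. The polynomials $W_T$ are not orthogonal, but they satisfy the following bound.

\begin{lemma}\label{lem-W}
For any real numbers $a_T$, indexed by the graphs $T$ on $[n]$ with $v(T)\le D$,
\[
\Eb\Big(\sum_Ta_TW_T\Big)^2\le C\sum_Ta_T^2\,p^{-|T|}\pi_T .
\]
\end{lemma}

\begin{proof}
Let $\theta=(1-p)/p$ and $x_\Psi=e^{w_{|\Psi|}}-1\le2w_{|\Psi|}$. For a family $\cH_1$, write $x^{\cH_1}=\prod_{\Psi\in\cH_1}x_\Psi$. Given $\cH$, the mean of $(1-A_e/p)^2$ is $\theta$ if $e\in\cP(\cH)$ and $1$ otherwise. Therefore
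\[
\Eb[\xi_S\xi_{S'}]=\sum_{R\subset S\cap S'}\theta^{|R|}\,\Pb\big(\cP(\cH)\cap(S\cup S')=R\big).
\]
Summing over the possible values $\cH_1$ of $\cH\cap\cN(S\cup S')$, the last probability equals
\[
z_{S\cup S'}\sum_{\cH_1\subset\cN(R)}x^{\cH_1}\,\mathbf 1\{\cP(\cH_1)\cap S=R\}\,\mathbf 1\{\cP(\cH_1)\cap S'=R\}.
\]
In addition, $z_{S\cup S'}/(z_Sz_{S'})=\sum_{\cH_2\subset\cN(S)\cap\cN(S')}x^{\cH_2}$. The dependence on $S$ and $S'$ now factorizes, and we get
\begin{equation}\label{eq-sos}
\Eb\Big(\sum_Ta_TW_T\Big)^2=\sum_R\sum_{\cH_1\subset\cN(R)}\sum_{\cH_2}\theta^{|R|}x^{\cH_1}x^{\cH_2}\Big(\sum_Ta_Tb_T\Big)^2,
\end{equation}
where
\[
b_T=\sum_{S\subset T}(-1)^{|S|}\,\mathbf 1\{\cP(\cH_1)\cap S=R,\ \cH_2\subset\cN(S)\}.
\]
Clearly $|b_T|\le C$, and $b_T\ne0$ forces $R\subset T$ and $\cH_1,\cH_2\subset\cN(T)$. It also forces $T\subset\cP(\cH_1\cup\cH_2)$, since adding or removing an uncovered edge from $S$ changes the sign but not the indicator. So at most $K^{|\cH_1|+|\cH_2|}$ graphs $T$ have $b_T\ne0$, where $K=2^{\binom D2}$. By Cauchy--Schwarz and $\sum_{R\subset T}\theta^{|R|}=p^{-|T|}$, the quantity \eqref{eq-sos} is at most
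\[
C\sum_Ta_T^2\,p^{-|T|}\sum_{\substack{\cH_1,\cH_2\subset\cN(T)\\T\subset\cP(\cH_1\cup\cH_2)}}(Kx)^{\cH_1}(Kx)^{\cH_2}.
\]
In the inner sum, assign each edge of $T$ to a member of $\cH_1$ or $\cH_2$ containing it. This partitions $T$ into blocks $T_i$, each with its own hyperedge containing $V(T_i)$. We sum over these hyperedges, and then freely over all the others. The inner sum is thus at most
\[
\sum_{\text{partitions of }T}\ \prod_i\big(4K\lambda_{v(T_i)}\big)\prod_{\Psi\in\cN(T)}(1+Kx_\Psi)^2\le C\pi_T\,e^{4K|T|\lambda_2}\le C\pi_T.\qedhere
\]
\end{proof}

Our statistic is built from $w'$. For a nonempty graph $F$ with $v=v(F)\le D$, let
\[
X_F=\sum_\phi W'_{\phi(F)},
\]
where $\phi$ runs over the injections $V(F)\to[n]$. To describe it under $\Pb$, put $y_Q=\exp((-1)^{|Q|}\epsilon_{v(Q)})-1$ for nonempty $Q$. Since $|\epsilon_u|\le1$ for all $u$, we have $|y_Q|=\Theta(|\epsilon_{v(Q)}|)$ and $1+y_Q\ge e^{-1}$. Call $(R,\cQ)$ a \emph{cover} of $F$ if $R\subset F$, $\cQ$ is a set of nonempty subgraphs of $F$, and $R\cup\bigcup\cQ=F$. Write $y^\cQ=\prod_{Q\in\cQ}y_Q$.

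\begin{lemma}\label{lem-X}
Under $\Pb$, with the sum and the maximum taken over covers of $F$,
\begin{align}
\Eb X_F&=(-1)^{|F|}(n)_v\Big[y_F\prod_{\emptyset\ne Q\subsetneq F}(1+y_Q)+\sum_{(\emptyset,\cQ):\,F\notin\cQ}y^\cQ\Big],\label{eq-mean}\\
\Var X_F&\le C\max_{(R,\cQ):\,R\ne\emptyset}n^{2v-v(R)}p^{-|R|}\pi_R\,(y^\cQ)^2.\label{eq-var}
\end{align}
The bound \eqref{eq-var} holds for $\Eb X_F^2$ if $R=\emptyset$ is also allowed.
\end{lemma}

\begin{proof}
Inclusion--exclusion gives $\log z_S=\sum_{\emptyset\ne Q\subset S}(-1)^{|Q|}\lambda_{v(Q)}$, so $z_S/z'_S=\prod_{\emptyset\ne Q\subset S}(1+y_Q)$. M\"obius inversion gives $\xi_S/z_S=\sum_{R\subset S}(-1)^{|R|}W_R$. Hence
\[
W'_T=\sum_{R\subset S\subset T}(-1)^{|S\setminus R|}\,W_R\prod_{\emptyset\ne Q\subset S}(1+y_Q)=\sum_{(R,\cQ)\text{ cover of }T}(-1)^{|T\setminus R|}\,y^\cQ\,W_R .
\]
The terms with $R=\emptyset$ give \eqref{eq-mean}. A subgraph $R$ of $F$ has at most $n^{v(R)}$ copies on $[n]$, and each copy lies in $\phi(F)$ for at most $Cn^{v-v(R)}$ injections $\phi$. Lemma~\ref{lem-W} now gives the other two claims.
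\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-test}]
Put $\omega_T=\bar\pi_Tp^{-|T|}n^{-v(T)}$, so that $\epsilon_{v(T)}^2=\Delta_T\omega_T$. By \eqref{eq-super},
\begin{equation}\label{eq-omega}
\prod_i\omega_{T_i}\le\omega_F\qquad\text{for every partition }(T_i)\text{ of }F.
\end{equation}
It suffices to argue along subsequences on which every $\Delta_F$ converges in $[0,\infty]$. If some limit is infinite, choose $F$ with the fewest edges among those with an infinite limit. Otherwise choose $F$ with the fewest edges among those with a positive limit. Let $h=\max_{\emptyset\ne Q\subsetneq F}\Delta_Q$, with $h=0$ if $|F|=1$. Then $h=O(1)$ in the first case and $h=o(1)$ in the second.

We claim that
\begin{equation}\label{eq-trim}
y_Q^2\le C\omega_{Q'}\qquad\text{whenever }\emptyset\ne Q'\subset Q\subset F\text{ and }Q'\ne F.
\end{equation}
Let $u=v(Q')$. If $v(Q)=u$, the claim follows from $\Delta_{Q'}\le h$. If $v(Q)>u$, then \eqref{eq-standing} and \eqref{eq-decay} give $\epsilon_{v(Q)}^2\le\bar\lambda_{u+1}^2\le(D/n)^u\bar\lambda_u\le C\omega_{Q'}$.

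Given a cover $(R,\{Q_1,\ldots,Q_r\})$, set $Q'_i=Q_i\setminus(R\cup Q_1\cup\cdots\cup Q_{i-1})$. The nonempty graphs among $R,Q_1',\ldots,Q_r'$ partition $F$. We use \eqref{eq-trim} when $Q_i'\ne\emptyset$, and $|y_{Q_i}|\le C$ otherwise. If $R\ne\emptyset$, then \eqref{eq-omega} gives $\omega_R(y^\cQ)^2\le C\omega_F$. If $R=\emptyset$ and $F\notin\cQ$, then $Q_1'=Q_1$ and $y_{Q_1}^2\le Ch\omega_{Q_1}$, so $(y^\cQ)^2\le Ch\omega_F$. With $\Sigma=n^v\sqrt{\omega_F}$, Lemmas~\ref{lem-W} and~\ref{lem-X} yield
\[
\Eb'X_F=0,\qquad|\Eb X_F|\ge\big(c\sqrt{\Delta_F}-C\sqrt h\big)\Sigma,\qquad\Var X_F+\Var'X_F\le C\Sigma^2 .
\]
In the first case, thresholding $X_F$ at $\frac12\Eb X_F$ has error $o(1)$ by Chebyshev's inequality. So when $\Delta\to\infty$, the best of these finitely many tests has error $o(1)$ along the full sequence. In the second case $|\Eb X_F|\ge c\Sigma$. Cauchy--Schwarz gives
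\[
(\Eb X_F-\Eb'X_F)^2\le2\TV(\Pb,\Pb')\,\big(\Eb X_F^2+\Eb'X_F^2\big),
\]
and hence $\TV(\Pb,\Pb')=\Omega(1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop-TV}}\label{sec-TV}

Let $w(t)=tw+(1-t)w'$ for $t\in[0,1]$, and define $\lambda_v(t)$ and $\pi_T(t)$ from it. Fix a test $f$ with values in $[0,1]$. We condition on the mask $M$ and write $\Eb_t$ for the conditional expectation under $w(t)$. It suffices to bound $\Eb_M|\frac{d}{dt}\Eb_tf|$ uniformly in $t$ and $f$.

In this section $S,U,\Psi$ denote vertex sets, and $M[S]$ is the set of edges of $M$ inside $S$. Define commuting operators on functions of $A\subset M$ by
\[
J_Sg(A)=g(A\cup M[S]),\qquad\partial_S=J_S-\mathrm{Id},\qquad\nabla_U=\sum_{S\subset U}(-1)^{|U\setminus S|}J_S .
\]
Then $J_S=\sum_{U\subset S}\nabla_U$, $\nabla_\emptyset=\mathrm{Id}$, and $\nabla_U=0$ for $|U|=1$. Since $J_S=\prod_{e\in M[S]}(\mathrm{Id}+\partial_e)$, we also have
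\begin{equation}\label{eq-edges}
\nabla_U=\sum_{T\subset M:\,V(T)=U}\ \prod_{e\in T}\partial_e .
\end{equation}
Below, unrestricted sums over vertex sets run over sizes $2,\ldots,D$.

Realize $\cH$ as $\{\Psi:N_\Psi\ge1\}$, where the $N_\Psi$ are independent Poisson variables with means $w_{|\Psi|}(t)$. Increasing $N_\Psi$ by one acts as $J_\Psi$. Differentiating the Poisson probabilities therefore gives
\begin{equation}\label{eq-derivative}
\frac{d}{dt}\Eb_tf=\sum_\Psi(w_{|\Psi|}-w'_{|\Psi|})\,\Eb_t\partial_\Psi f=\sum_U\epsilon_{|U|}\,\Eb_t\nabla_Uf .
\end{equation}
We also use the Fock space identity \cite[Theorem~1.1]{LP11}, which in this finite setting is Parseval's identity for Charlier polynomials:
\begin{equation}\label{eq-Fock}
\sum_{r\ge1}\frac1{r!}\sum_{\Psi_1,\ldots,\Psi_r}\prod_{i=1}^rw_{|\Psi_i|}(t)\,\big(\Eb_t\partial_{\Psi_1}\cdots\partial_{\Psi_r}f\big)^2=\Var_t f\le1 .
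\end{equation}

We first prove Item~(2). Keeping only tuples of distinct pairs in \eqref{eq-Fock} gives
\[
\sum_{\emptyset\ne T\subset M}w_*^{|T|}\Big(\Eb_t\prod_{e\in T}\partial_ef\Big)^2\le1.
\]
By \eqref{eq-edges}, \eqref{eq-derivative} and Cauchy--Schwarz,
\[
\Big|\frac d{dt}\Eb_tf\Big|^2\le\sum_{T\subset M:\,2\le v(T)\le D}\epsilon_{v(T)}^2\,w_*^{-|T|}.
\]
Averaging over $M$ proves Item~(2).

For Item~(1), we use the fact that the mask makes large hyperedges imitate small ones. Call $M$ \emph{good} if for every $S$ with $|S|\le D$, at least $\eta^Dn/4$ vertices outside $S$ have no $M$-neighbor in $S$. By Chernoff's bound and a union bound, $M$ is good except with probability $Ce^{-cn}$. Let
\[
\mathcal U_F=\{U:\ |U|=v(F),\ M[U]\cong F\}.
\]

\begin{lemma}\label{lem-Bessel}
If $M$ is good, then $\pi_F(t)\sum_{U\in\mathcal U_F}(\Eb_t\nabla_Uf)^2\le C$ for every $F$.
\end{lemma}

\begin{proof}
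We suppress $t$. Starting from $S$ and adding non-neighbors one at a time, we find for each $|S|\le k\le D$ at least $c\binom{n-|S|}{k-|S|}$ sets $\Psi\supset S$ of size $k$ with $M[\Psi]=M[S]$. These sets satisfy $\partial_\Psi=\partial_S$ and have total intensity at least $c\lambda_{|S|}$. Each $\Psi$ arises from at most $2^D$ sets $S$. Next, for $|U|\ge2$ the operator $\nabla_U$ is a signed sum of the $\partial_S$ with $S\subset U$, and \eqref{eq-decay} gives $\sum_{U\supset S}\lambda_{|U|}\le e^D\lambda_{|S|}$. Thus, for every function $g$ of $A$,
\[
\sum_U\lambda_{|U|}(\Eb\nabla_Ug)^2\le C\sum_S\lambda_{|S|}(\Eb\partial_Sg)^2\le C\sum_\Psi w_{|\Psi|}(\Eb\partial_\Psi g)^2 .
\]
Apply this in each of $r$ coordinates in turn, and then use \eqref{eq-Fock}. For $1\le r\le\binom D2$ we get
\begin{equation}\label{eq-tensor}
\sum_{U_1,\ldots,U_r}\prod_{i=1}^r\lambda_{|U_i|}\,\big(\Eb\nabla_{U_1}\cdots\nabla_{U_r}f\big)^2\le C .
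\end{equation}

Now fix $U\in\mathcal U_F$ and a partition $T_1,\ldots,T_r$ of $M[U]$ attaining $\pi_F$. Let $S_i=V(T_i)$. For $S\subset U$ we have $M[S]=\bigcup_iM[S\cap S_i]$, so $J_S=\prod_iJ_{S\cap S_i}$. Expanding each factor and applying M\"obius inversion gives
\[
\nabla_U=\sum_{\substack{U_i\subset S_i\\U_1\cup\cdots\cup U_r=U}}\nabla_{U_1}\cdots\nabla_{U_r}.
\]
Discard the terms in which some $U_i$ is a singleton, and delete the empty $U_i$ from the others. At most $C$ terms remain. Each appears in \eqref{eq-tensor} with weight at least $\prod_i\lambda_{|S_i|}=\pi_F$, and each determines $U$ as the union of its sets. The lemma follows by Cauchy--Schwarz.
\end{proof}

We can now prove Item~(1), assuming as we may that $\Delta\le1$. By \eqref{eq-edges}, a set $U$ contributes to \eqref{eq-derivative} only if it lies in some $\mathcal U_F$. So it suffices to show, for each $F$ with $v=v(F)$ and $\epsilon_v\ne0$, that
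\[
B_F:=|\epsilon_v|\,\Eb_M\sum_{U\in\mathcal U_F}|\Eb_t\nabla_Uf|\le C\sqrt\Delta .
\]
Note that $|\nabla_Uf|\le2^D$ and $\Eb_M|\mathcal U_F|\le n^vp^{|F|}$. Take a partition $(T_i)$ of $F$ attaining $\bar\pi_F>0$. By optimality, $\bar\pi_{T_i}=\bar\lambda_{v(T_i)}$ for every $i$.

Suppose first that some $u=v(T_i)$ has $|\epsilon_u|>\bar\lambda_u/2$. By \eqref{eq-decay},
\[
\Delta\ge\Delta_{T_i}\ge\tfrac14n^up^{|T_i|}\bar\lambda_u\ge cn^vp^{|F|}\bar\lambda_v\ge cn^vp^{|F|}|\epsilon_v|,
\]
so $B_F\le C\Delta\le C\sqrt\Delta$.

Otherwise $\lambda_{v(T_i)}(t)\ge\bar\lambda_{v(T_i)}/2$ for all $i$ and $t$, so $\pi_F(t)\ge c\bar\pi_F$. By Lemma~\ref{lem-Bessel}, the good masks contribute at most
\[
C|\epsilon_v|\,\Eb_M\sqrt{|\mathcal U_F|/\bar\pi_F}\le C\sqrt{\Delta_F}
\]
to $B_F$. By Cauchy--Schwarz, the probability that $M$ is not good and contains a given copy of $F$ is at most $Cp^{|F|/2}e^{-cn}$. Since $\bar\pi_F\le1$, these masks contribute at most $C|\epsilon_v|n^vp^{|F|/2}e^{-cn}\le C\sqrt{\Delta_F}$. This completes the proof. \qed

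\medskip
Item~(1) fails at $p=1$. Take a $3$-uniform model with about $n$ hyperedges and no noise, and add about $n^{1/4}$ noise edges. Then $\Delta\to0$, but only the second graph has an edge that lies in no triangle.

\section{Proof of Proposition~\ref{prop-est}}\label{sec-est}

Fix a sequence of type $(d,\delta,\beta)$. We use Section~\ref{sec-test} with $D+1$ in place of $D$. Let $\kappa=\max\{\beta,\delta\}$, and put
\[
m=w_d\tbinom nd=n^{1+\delta+o(1)},\qquad\rho=p(1-e^{-\lambda_2})=n^{-1+\kappa+o(1)},\qquad\zeta_F=\big(n^{v(F)}\rho^{|F|}\big)^{1/2}.
\]
Then $\lambda_2=\Theta(\rho)$, $m/n^2\le C\rho$, and $\lambda_u=m(d)_u/(n)_u$ for $u\ge3$. With $\sigma_v$ as in \eqref{eq-sigma} and $\sigma_\wedge=1+2\delta-2\kappa$, we have
\[
m^2/\zeta_v^2=n^{\sigma_v+o(1)},\qquad m^2/\zeta_\wedge^2=n^{\sigma_\wedge+o(1)}.
\]
We will use the identities
\begin{equation}\label{eq-identities}
\sigma_{v+1}-\sigma_v=v(1-\kappa)-1,\qquad\sigma_\wedge-\sigma_4=1-4(1-\kappa),\qquad\sigma_3=\delta+\sigma_4/2 .
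\end{equation}
By convexity, the maximum of $\sigma_v$ over an interval is attained at an endpoint. Solving $\sigma_v=0$ for $\kappa$ and using $\delta<\beta^*(d,\delta)$, we see that
\begin{equation}\label{eq-sign}
\max\big\{\sigma_v:\ 4\le v\le\max\{d,4\}\big\}\quad\text{has the same sign as}\quad\beta^*(d,\delta)-\beta .
\end{equation}

\begin{lemma}\label{lem-pi}
Let $m=n^{1+\delta+o(1)}$ with $0\le\delta<1$, and let $\rho\le1$. If $\lambda_2\le C\rho$ and $\lambda_u\le Cmn^{-u}$ for all $u\ge3$, then $\pi_F\le C(\rho^{|F|}+mn^{-v(F)})$ for $F=\wedge$ and for $F=K_v$ with $v\ge3$.
\end{lemma}

\begin{proof}
The wedge is immediate. For $K_v$, define $\vartheta\le1$ by $\vartheta^{\binom v2}=mn^{-v}$. The sequence $(u-1-\delta)/\binom u2$ is strictly decreasing for $u\ge3$, because $u-1>2\delta$. Hence $mn^{-u}\le\vartheta^{\binom u2}$ for $3\le u\le v$ and large $n$. Every block $T_i\subset K_v$ therefore has $\lambda_{v(T_i)}\le C\max\{\rho,\vartheta\}^{|T_i|}$. Multiply over the blocks.
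\end{proof}

\begin{lemma}\label{lem-Y}
\begin{enumerate}
\item[(1)] For $F\in\{\wedge,K_3,\ldots,K_{D+1}\}$ and $v=v(F)$,
\[
Y_F=m(d)_v\,p^{|F|}+O_{\Pb}(\zeta_F+mn^{-c}).
\]
\item[(2)] If $\beta\ge\beta^*(d,\delta)$ and $d<v\le D+1$, then $Y_v=O_{\Pb}(\zeta_v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first remove the random centering. Since $W_{\{e\}}=(A_e-\rho)/(p-\rho)$, Lemma~\ref{lem-W} gives $\Var|A|\le Cn^2\rho$. Thus $\widehat\rho=\rho+\widehat x\sqrt\rho/n$ with $\widehat x=O_{\Pb}(1)$. Let $Y_F(x)$ be the count centered at $\rho_x=\rho+x\sqrt\rho/n$. It is a polynomial in $x$ of degree at most $|F|$. By Lagrange interpolation, it suffices to prove both claims for $Y_F(x)$ with $x\in\{0,\ldots,|F|\}$ fixed.

Let $w'=(w'_2,0,\ldots,0)$ with $p(1-e^{-w'_2})=\rho_x$. Then $W'_T=\prod_{e\in T}\frac{A_e-\rho_x}{p-\rho_x}$, so $Y_F(x)=(p-\rho_x)^{|F|}X_F$ and Lemma~\ref{lem-X} applies. Here $|\epsilon_2|\le C\sqrt\rho/n$, and $\epsilon_u=\lambda_u$ for $u\ge3$. Writing $t(Q)=\max\{v(Q)-2,1\}$, we obtain
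\begin{equation}\label{eq-y}
|y_Q|\le C\sqrt\rho\,n^{-t(Q)},\qquad y_Q^2\le C\lambda_{v(Q)}n^{-t(Q)},\qquad|y_Q|\le Cmn^{-2-t(Q)}\ \text{ if }v(Q)\ge3 .
\end{equation}
We claim that every cover $(R,\cQ)$ of $F$ satisfies
\begin{equation}\label{eq-count}
t:=\sum_{Q\in\cQ}t(Q)\ \ge\ j:=v-\max\{v(R),2\}.
\end{equation}
This is clear if $j=0$ or $F=\wedge$. Otherwise $F\setminus R$ has at least $\binom{j+2}2-1>\binom{j+1}2$ edges. On the other hand, $\binom{a+2}2+\binom{b+2}2\le\binom{a+b+2}2$ for $a,b\ge1$, so $\cQ$ covers at most $\binom{t+2}2$ edges. This proves \eqref{eq-count}.

For Item~(1), the first term of \eqref{eq-mean} contributes $m(d)_vp^{|F|}(1+O(n^{-c}))$ to $\Eb Y_F(x)$. Every family $\cQ$ in the remaining sum has at least two members. If one of them has three or more vertices, then \eqref{eq-y} and \eqref{eq-count} give $n^v|y^\cQ|\le Cm\sqrt\rho$. If all of them are single edges, then $n^v|y^\cQ|\le Cn^v(\sqrt\rho/n)^{|F|}\le C\zeta_F$. For the variance, \eqref{eq-super}, \eqref{eq-y} and \eqref{eq-count} give $\pi_R(y^\cQ)^2\le C\pi_Fn^{v(R)-v}$ when $R\neq\emptyset$. By \eqref{eq-var} and Lemma~\ref{lem-pi},
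\[
\Var Y_F(x)\le Cn^v\pi_F\le C(\zeta_F^2+m).
\]
Item~(1) follows.

For Item~(2), \eqref{eq-identities} and \eqref{eq-sign} give $\sigma_u\le\delta<1$ for $3\le u\le d$. Hence $m^2\le n^{1-c}\zeta_u^2$ for these $u$, and so
\[
\lambda_u\le C\rho^{\binom u2},\qquad\epsilon_u^2\le C\rho^{\binom u2}n^{-u/2}.
\]
Both bounds also hold for $u=2$, while $\lambda_u=\epsilon_u=0$ for $u>d$. It follows that $\pi_R\le C\rho^{|R|}$ and $y_Q^2\le C\rho^{|Q|}n^{-v(Q)/2}$. Take a cover of $K_v$ with $y^\cQ\ne0$. Each member of $\cQ$ has at most $d<v$ vertices, so every vertex outside $V(R)$ lies in at least two members. Thus $\sum_{Q\in\cQ}v(Q)\ge2(v-v(R))$. The last claim of Lemma~\ref{lem-X} now gives $\Eb Y_v(x)^2\le Cn^v\rho^{\binom v2}=C\zeta_v^2$.
\end{proof}

We now finish the proof of Proposition~\ref{prop-est}. After decreasing $c$, the following hold with probability $1-o(1)$ for all the graphs $F$ involved:
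\[
\tfrac12\zeta_F\le\widehat\zeta_F\le2\zeta_F,\qquad\big|Y_F-m(d)_{v(F)}p^{|F|}\big|\le\sqrt\ell\,\zeta_F+mn^{-c}.
\]
If $\beta\ge\beta^*(d,\delta)$, we may also assume $|Y_v|\le\sqrt\ell\,\zeta_v$ for all $v>d$. On this event, for large $n$,
\begin{equation}\label{eq-flag}
Y_k\ge\ell\zeta_k/2\quad\Longrightarrow\quad Y_k\le Cm .
\end{equation}

Suppose that Step~1 returns a value. Since $\zeta_3\le\zeta_\wedge$, \eqref{eq-flag} shows that $\zeta_\wedge,\zeta_3,\zeta_4=O(m/\ell)$. All three counts then have error $o(m)$, and
\[
\frac{Y_4Y_\wedge^3}{Y_3^4}=\frac{(d)_4\,p^6\cdot(d)_3^3\,p^6}{(d)_3^4\,p^{12}}+o(1)=d-3+o(1).
\]
So Step~1 can only return $d$.

Suppose that some $k<d$ meets the condition of Step~2. By \eqref{eq-flag}, both $\zeta_{k+1}$ and $|Y_{k+1}|$ are $O(m/\ell)$. Since $k+1\le d$, the first bound gives $Y_{k+1}=\Omega(m)$, which contradicts the second. So no $k<d$ meets the condition. If $\beta\ge\beta^*(d,\delta)$, then no $k>d$ meets it either, because $|Y_k|\le\sqrt\ell\,\zeta_k$. In this case $\widehat d\in\{d,?\}$.

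Finally, let $\beta<\beta^*(d,\delta)$. We claim that
\[
\min\{\sigma_\wedge,\sigma_4\}>0\qquad\text{or}\qquad\min\{\sigma_d,\sigma_{d+1}\}>0 .
\]
This follows from \eqref{eq-identities} and \eqref{eq-sign} in three cases.
\begin{itemize}
\item If $\sigma_4>0$ and $4(1-\kappa)\le1$, then $\sigma_\wedge\ge\sigma_4>0$.
\item If $\sigma_4>0$ and $4(1-\kappa)>1$, then $\sigma_v>0$ for all $v\ge3$.
\item If $\sigma_4\le0$, then $d>4$ and $\sigma_d>0$, and convexity gives $\sigma_{d+1}>\sigma_d$.
\end{itemize}
Under the first alternative, $Y_3=\Theta(m)$ exceeds $\zeta_\wedge+\zeta_4$ by a power of $n$, so Step~1 returns a value. Under the second, $Y_d=\Theta(m)$ exceeds $\zeta_d+\zeta_{d+1}+|Y_{d+1}|$ by a power of $n$, so $k=d$ meets the condition of Step~2. Either way $\widehat d=d$. \qed

\section{Proofs of Proposition~\ref{prop-imp} and Corollary~\ref{cor-profile}}\label{sec-imp}

For Proposition~\ref{prop-imp}, keep the notation of Section~\ref{sec-est}. Define a $d'$-uniform model by
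\[
m'=\frac{(d)_3}{(d')_3}\,m,\qquad w'_{d'}=m'\Big/\binom n{d'},\qquad w'_2=w_2+\frac{m(d)_2-m'(d')_2}{(n)_2}.
\]
Since $\beta>\beta^*(d,\delta)>\delta$, we have $w'_2=(1+o(1))w_2=\Theta(\rho)$, and this model has type $(d',\delta,\beta)$. By construction $\epsilon_2=\epsilon_3=0$. Moreover $|\epsilon_v|\le Cmn^{-v}$ for all $v$, and $\epsilon_v=0$ for $v>\max\{d,d'\}$. Item~(2) of Proposition~\ref{prop-TV} and \eqref{eq-sign} give
\[
\TV(\Pb,\Pb')^2\le C\sum_{v=4}^{\max\{d,d'\}}\frac{m^2}{\zeta_v^2}=\sum_{v=4}^{\max\{d,d'\}}n^{\sigma_v+o(1)}\le n^{-\Omega(1)} .
\]

For Corollary~\ref{cor-profile}, we have $\epsilon_v=0$ for $v\notin I$, and $|\epsilon_v|=\Theta(mn^{-v})$ for $v\in I$. Since $p$ is fixed and $\bar\pi_F\ge\bar\pi_{K_{v(F)}}$, we have $\Delta_F\le C\Delta_{K_{v(F)}}$. For $v\in I$, \eqref{eq-super} and Lemma~\ref{lem-pi} applied to $\bar\lambda$ give $\bar\pi_{K_v}=\Theta\big(\lambda_2^{\binom v2}+mn^{-v}\big)$. Hence
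\[
\Delta=\sum_{v\in I}n^{\min\{\sigma_v,\,1+\delta\}+o(1)},
\]
and Item~(2) of Theorem~\ref{thm-main} applies. \qed

\appendix
\section{Identification with a vanishing retention probability}

When $p$ vanishes, the sum \eqref{eq-Delta} need not be dominated by cliques. We work out the comparison of sizes three and four.

\begin{proposition}
Let $p=n^{-a+o(1)}$ with $a>0$. Let $w$ be supported on $\{2,3\}$ and $w'$ on $\{2,4\}$. Suppose that $\lambda_3=\lambda'_3=n^{-2+\delta+o(1)}$ and $\lambda_2=\lambda'_2=n^{-\gamma+o(1)}$, where $\delta\ge0$ and $0<\gamma\le1-\delta$. Put
\[
\chi=\max_{2\le j\le6}\min\big\{2\delta-2+j(\gamma-a),\ 1+\delta-ja\big\}.
\]
Then $\TV(\Pb,\Pb')\to1$ if $\chi>0$, and $\TV(\Pb,\Pb')\to0$ if $\chi<0$.
\end{proposition}

\begin{proof}
We show that $\Delta=n^{\chi+o(1)}$, ignoring factors $n^{o(1)}$ below. Only graphs with four vertices contribute, and $|\epsilon_4|=\bar\lambda_4=n^{\delta-3}$. If $|F|=j$, then $\bar\pi_F\ge\max\{\lambda_2^j,\bar\lambda_4\}$, which gives $\Delta\le n^\chi$.

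It remains to attain this bound on $\bar\pi_F$ for each $j$. A partition with a four-vertex block has weight at most $\bar\lambda_4$. A wedge block can be split into two edges without loss, since $2-\delta\ge2\gamma$. For $j\le4$ we choose $F$ triangle-free and are done. For $j\ge5$ the only remaining partitions consist of one triangle and $j-3\ge2$ single edges, with weight $\lambda_3\lambda_2^{j-3}$. If $\gamma\ge1/2$, this is at most $\bar\lambda_4$. If $\gamma\le1/2$, it is at most $\lambda_2^j$, because $2-\delta\ge1+\gamma\ge3\gamma$.
\end{proof}

For $(\delta,a,\gamma)=(0,0.22,0.82)$, only the term $j=4$ is positive. The statistic $X_F$ for the four-cycle then separates the two sizes, although with high probability no hyperedge retains all six of its edges.

\end{document}
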